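# Beyond Bounded Priority Rules, No Decidable Condition Lies Between Decentralized and Joint Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin proved that decentralized observation of a finite-state plant is undecidable for two agents under XOR fusion. We strengthen this result for every fixed number $n\ge2$ of agents and every family of fusion rules, with finite or infinite message alphabets. If the family consists of priority rules (decision lists) with boundedly many inequivalent messages, solvability is decidable in polynomial time. For every other family, no algorithm can even distinguish instances that finite-state agents solve under a rule of the family from instances that remain unsolvable when all agents transmit their entire observations. For example, with three agents, one cannot distinguish "a majority vote suffices" from "no architecture suffices." The reduction encodes a computation on a tree, which an invariant linear order makes readable by a finite automaton. For computably enumerable families of finite rules, we also determine the exact degree of undecidability. Four degrees occur, and the existence of some sufficient finite alphabet is $\Sigma^0_2$-complete. The inseparability result extends to supervisory control, fault diagnosis and fault prognosis.

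*Index Terms:* Discrete-event systems, joint observability, fusion rules, recursive inseparability.

## I. Introduction

### A. Background

In a decentralized discrete-event system, several agents each see part of an execution. Each sends a message to a fusion center, which must say whether the execution belongs to a specified language. This observation problem underlies decentralized control, diagnosis and prognosis [1], [2].

An architecture can fail for two reasons. Its messages or fusion rule may be too restrictive, in which case a richer architecture helps. Or two executions that need opposite decisions may look the same to every agent. The specification is then not *jointly observable*, and no choice of messages or fusion rule helps.

### B. Existing Results and Open Challenges

Solvability is decidable for conjunctive and disjunctive fusion [3], [4], and for inference-based fusion of a given depth [5]. In general the required depth has no upper bound [6]. At the other extreme, Tripakis proved that joint observability is undecidable [7]. Yin [1] proved undecidability for the two-agent XOR rule and asked which structural conditions on fusion rules give decidability.

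Since solvability is a homomorphism problem (cf. [8]), two results on *automatic* structures, whose relations are read by synchronous automata, also bear on it.

- Cuvelier and Morvan [9] proved that the homomorphism problem from automatic structures to a fixed finite target is decidable if the target has finite duality, and is $\Pi^0_1$-complete otherwise. Undecidability for a *single finite* rule is essentially contained in their theorem, and we do not claim that case as new.
- Barceló, Figueira and Morvan [10] proved that automatic graphs with a regular 2-coloring cannot be recursively separated from those of infinite chromatic number. In our setting, this says that finite-state XOR solvability cannot be separated from failure of all *finite* two-agent rules.

These results leave open a natural way around undecidability. A designer could accept a test that sometimes answers "yes" when only a richer architecture works, even one with unbounded messages.

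> *For which architectures is there a decidable condition that holds whenever finite-state agents can solve the problem, and that guarantees at least joint observability?*

Synchronous constructions cannot exclude such a condition, because disjointness of automatic relations is decidable. Undecidability of the two endpoints does not exclude it either.

### C. Main Results

Theorem 1 answers the question for every fixed $n\ge2$ and every family of $n$-agent rules, with no restriction on the alphabets. Such a condition exists exactly for bounded families of priority rules, and then solvability itself is decidable in polynomial time. The theorem contains the undecidability of both XOR fusion and joint observability. It also implies that the existence of a sufficient inference depth is undecidable.

Theorem 2 gives the many-one degree of every undecidable case for computably enumerable families of finite rules. In particular, the problem becomes strictly harder than the halting problem when the finite alphabet and the rule are themselves to be designed.

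Like [10], our reduction manipulates lists of configurations of a reversible machine. There, a list is shifted along a line. To handle every rule with three or more agents, we need $n$ shifts that generate a tree. The main new step is to perform all of them in one left-to-right scan, using an ordering of trees due to Dicks and Šunić [11].

### D. Organization

Section II states the problem and the theorems. Section III describes the source problems. Section IV gives the construction, and Section V proves Theorem 1. Section VI proves Theorem 2. Section VII treats control, diagnosis and prognosis, and Section VIII concludes.

## II. Decentralized Observation Problem

Fix $n\ge2$. Write $[m]=\{1,\dots,m\}$, and let $\mathbf 1[\cdot]$ denote the truth value of a condition.

An *instance* consists of a deterministic finite automaton $G=(Q,\Sigma,f,q_0)$ with partial transition function, observable event sets $\Sigma_{o,1},\dots,\Sigma_{o,n}\subseteq\Sigma$, and a set of marked states. The generated language $\mathcal L(G)$ is prefix-closed, and $K\subseteq\mathcal L(G)$ is the marked language. Put $\chi(s)=\mathbf 1[s\in K]$. The projection $P_i$ erases the events outside $\Sigma_{o,i}$.

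A *rule* is a function $F:\Delta_1\times\dots\times\Delta_n\to\{0,1\}$, where the $\Delta_i$ are nonempty sets. It is *finite* if all $\Delta_i$ are finite. It *solves* an instance if there are local maps $S_i:\Sigma_{o,i}^*\to\Delta_i$ with
$$F\big(S_1(P_1(s)),\dots,S_n(P_n(s))\big)=\chi(s)\qquad\text{for all }s\in\mathcal L(G).\tag{1}$$
A local map is *finite-state* if its range is finite and the preimage of each symbol is regular.

**Problem 1 (Observation with a Family of Rules).** Fix a family $\mathcal A$ of rules. Given an instance, decide whether some $F\in\mathcal A$ solves it.

Let $\mathrm{Sol}(\mathcal A)$ be the set of positive instances, and let $\mathrm{Sol}_{\rm fs}(\mathcal A)$ consist of those solved with finite-state maps. A *collision* is a pair $s\in K$, $s'\in\mathcal L(G)\setminus K$ with $P_i(s)=P_i(s')$ for all $i$. The jointly observable instances, denoted $\mathrm{JO}$, are those without a collision. Clearly
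$$\mathrm{Sol}_{\rm fs}(\mathcal A)\subseteq\mathrm{Sol}(\mathcal A)\subseteq\mathrm{JO}.$$

Two notions govern the classification.

**Definition 1.** A *box* is a product $B=B_1\times\dots\times B_n$ of finite nonempty sets $B_i\subseteq\Delta_i$. It is *flexible* if, for all $i\in[n]$, $a\in B_i$ and $b\in\{0,1\}$, some $x\in B$ has $x_i=a$ and $F(x)=b$. A *priority rule* is a rule with no flexible box.

A finite priority rule is a decision list: the messages are ranked, each carries a vote, and the highest-ranked message received decides (see Lemma 5). AND and OR are priority rules. XOR and three-agent majority are not, since their whole domains are flexible.

**Definition 2.** Two symbols of $\Delta_i$ are *twins* if replacing one by the other in coordinate $i$ never changes $F$. A family is *bounded* if one integer bounds the number of twin classes in every alphabet of every member.

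**Theorem 1.** *Let $\mathcal A$ be any family of $n$-agent rules.*

*(a) If $\mathcal A$ is bounded and consists of priority rules, then $\mathrm{Sol}(\mathcal A)=\mathrm{Sol}_{\rm fs}(\mathcal A)$, and this set is decidable in polynomial time.*

*(b) Otherwise, no decidable set $\mathcal D$ satisfies*
$$\mathrm{Sol}_{\rm fs}(\mathcal A)\subseteq\mathcal D\subseteq\mathrm{JO}.$$
*This holds already for instances with two private events per agent, one event observed by all agents, and two unobservable events.*

Let $\Sigma^0_1\vee\Pi^0_1$ be the class of unions of a computably enumerable set and the complement of such a set. Completeness refers to computable many-one reductions.

**Theorem 2.** *Let $\mathcal A$ be a computably enumerable family of finite $n$-agent rules, given by their tables. Then $\mathrm{Sol}(\mathcal A)$ is classified as follows.*

| Non-priority members | Priority members | $\mathrm{Sol}(\mathcal A)$ |
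|---|---|---|
| none | bounded | polynomial time |
| none | unbounded | $\Sigma^0_1$-complete |
| nonempty and bounded | bounded | $\Pi^0_1$-complete |
| nonempty and bounded | unbounded | $(\Sigma^0_1\vee\Pi^0_1)$-complete |
| unbounded | arbitrary | $\Sigma^0_2$-complete |

The empty family counts as bounded.

**Remark 1 (Comparison with undecidability results).** Theorem 1(b) applies to $\mathcal D=\mathrm{Sol}(\{\mathrm{XOR}\})$, which gives the main theorem of [1], and to $\mathcal D=\mathrm{JO}$. Compared with the consequence of [10] described above, it replaces XOR by any non-priority rule. It also replaces failure of all finite rules by a collision.

**Remark 2 (Comparison with decidability results).** Monotonicity, suggested in [1], is not the dividing line. Three-agent majority is monotone and falls under (b). The rules $\mathbf 1[x_1>x_2]$ on $[m]^n$ are also monotone. Each of them falls under (a), but their family falls under (b).

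## III. Signaling Machines

A *machine* $M$ is a deterministic Turing machine, started on a blank tape, with a distinguished non-initial *signal state*. It *signals* whenever it is in that state, and it may continue afterwards.

We write its instantaneous descriptions as words $\triangleright uqv\triangleleft$. Its instructions, including those that extend the tape, are finitely many rewriting rules with exactly one state symbol on each side. At most one instruction applies to any description.

Following Bennett [12], we record the instructions used. A *configuration* is a description together with an arbitrary word of instruction names, its *history*. The partial successor map $\nu$ applies the appropriate instruction and appends its name to the history. This map is injective: the last name identifies the instruction, and the state symbol locates it.

Let $c_0$ be the initial description with empty history, and put $c_{t+1}=\nu(c_t)$ as long as this is defined. These configurations are *reachable*, and $c_t$ has *time* $t$, which is the length of its history. Since $\nu$ is injective and $c_0$ has no predecessor, whenever $\nu(c)$ is defined we have
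$$c\text{ is reachable}\iff\nu(c)\text{ is reachable}.\tag{2}$$

We use three consequences of standard computability theory [13].

**(F1)** No decidable set contains every machine that halts without signaling and excludes every machine that signals. This follows from the recursive inseparability of the programs that output $0$ and those that output $1$.

**(F2)** The set of machines that signal only finitely often is $\Sigma^0_2$-complete. This follows from the $\Sigma^0_2$-completeness of finiteness for computably enumerable sets.

**(F3)** Let $Y\in\Sigma^0_1$ and $Z\in\Pi^0_1$. From $x$ one can compute a machine that halts if $x\in Y$, never signals if $x\in Z$, and signals infinitely often if $x\notin Y\cup Z$. The machine searches in parallel for witnesses of $x\in Y$ and of $x\notin Z$. It halts on finding the former. After finding the latter, it signals in every further round of the search.

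## IV. Construction of the Decentralized Observation Problem

We construct an instance $\mathcal P(M)$ from a machine $M$.

### A. Charts and Local Views

Let $W$ be the set of words over $[n]$ with no two equal adjacent letters. Its elements are called *addresses*. For $p\in W$, define $i\cdot p$ by deleting the first letter of $p$ if that letter is $i$, and by prefixing $i$ otherwise. The map $p\mapsto i\cdot p$ is an involution that changes length by one.

A *record* is a pair $(p,c)$ of an address and a configuration. We call it reachable if $c$ is. A *chart* is a finite sequence of records such that:

- **(C1)** exactly one record, the *root*, has empty address, and its configuration is in the signal state;
- **(C2)** the configuration of every other record has a successor;
- **(C3)** some record has the form $(p,c_0)$ with $p\in\{1,2\}^*$.

No consistency between different records is required.

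A *labeled chart* is a pair $(b,X)$ of a bit and a chart. For agent $i$, put
$$\bar p=\begin{cases}p,&b=0,\\ i\cdot p,&b=1.\end{cases}$$
The *view* $V_i(b,X)$ is obtained by replacing the records of $X$, in order, as follows:
$$(p,c)\longmapsto\begin{cases}(\bar p,\nu(c)),&\text{if $p$ begins with $i$},\\ (\bar p,c),&\text{if $p$ does not begin with $i$ and }c\ne c_0,\\ \text{nothing},&\text{if $p$ does not begin with $i$ and }c=c_0.\end{cases}\tag{3}$$
We call the resulting records *displayed*. The label $b$ is not displayed.

### B. Plant Construction

Write a labeled chart as a word with delimiters. Conditions (C1)–(C3) are regular. Each replacement in (3) can be made in one scan. At the start of a record, one guesses whether $c=c_0$ and which instruction applies. One then verifies these guesses while copying with bounded local edits.

Hence we can compute a nondeterministic finite transducer with $n$ output tapes that accepts exactly the labeled charts. On every accepting run it writes $V_i(b,X)$ on tape $i$, and its final state remembers $b$.

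The plant has events $0^{(i)},1^{(i)}$ observed only by agent $i$, an event $\#$ observed by everyone, and unobservable events $\eta_0,\eta_1$. Encode output letters by binary words of equal length. Give the transitions of the transducer distinct names of equal length over $\{\eta_0,\eta_1\}$.

1. Replace each transition by a path that spells its name and then, for $i=1,\dots,n$, its encoded output on tape $i$ in the private events of agent $i$. Paths leaving the same state share common prefixes of their names, so the plant is deterministic.
2. From each accepting state with label $b$, add a $\#$-transition to a terminal state $U_b$.
3. Mark only $U_1$.

Strings ending in $\#$ correspond to accepting runs on labeled charts $(b,X)$. For such a string, $\chi=b$ and agent $i$ observes the code of $V_i(b,X)$ followed by $\#$.

All other strings have $\chi=0$, and every agent recognizes them by the absence of $\#$. For a nonconstant rule $F$, the agents handle them by sending a fixed tuple in $F^{-1}(0)$. Thus *solving $\mathcal P(M)$ amounts to recovering $b$ from the views of each labeled chart $(b,X)$.*

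### C. Intuition of the Construction

Addresses are the vertices of an $n$-regular tree, and $p\mapsto i\cdot p$ moves the origin across an edge. If $M$ signals at time $N$, place $c_N$ at the origin and $c_{N-d}$ at each vertex at distance $d\le N$. Agent $i$ sees the overlap of this ball with the corresponding ball around the $i$-th neighbor. The overlap does not reveal which of the two centers was used. This gives a collision, provided that all $n$ overlaps are listed in matching orders.

If $M$ never signals, every chart contains an unreachable record. Such a record is never erased, so the agents can use the first one as a common landmark. Its address places their constraints on a tree, where they can be satisfied one at a time inside any flexible box.

## V. Detailed Proof of Theorem 1

An *$m$-comparator* in $F$ consists of symbols $a_1,\dots,a_m\in\Delta_1$, $a'_1,\dots,a'_m\in\Delta_2$, and $d_j\in\Delta_j$ for $j\ge3$, such that
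$$F(a_k,a'_l,d_3,\dots,d_n)=\mathbf 1[k>l]\qquad(k,l\in[m]).\tag{4}$$

**Theorem 3 (Correctness of Reduction).**

*(i) If $M$ signals, then $\mathcal P(M)$ has a collision.*

*(ii) If $M$ halts without signaling, then every non-priority rule solves $\mathcal P(M)$ with finite-state maps. So does every rule with a sufficiently large comparator.*

### A. A Signal Produces a Collision

The following order is the turn-counting order of Dicks and Šunić [11], adapted to an edge-colored tree.

**Lemma 1.** *There are linear orders $<_0$ and $<_1$ on $W$ such that, for every $i\in[n]$,*
$$p<_1p'\iff i\cdot p<_0i\cdot p'.$$

*Proof.* Make $W$ a tree by joining $p$ to $pj$, whenever $pj\in W$, by an edge of color $j$. Adjacent edges have different colors. Each map $p\mapsto i\cdot p$ is a color-preserving automorphism that reverses the parity of lengths.

If the path from $p$ to $p'$ has colors $j_1,\dots,j_d$, put
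$$\theta(p,p')=\sum_{r=1}^{d-1}\operatorname{sgn}(j_{r+1}-j_r).$$
Then $\theta(p',p)=-\theta(p,p')$. We claim that any three distinct vertices satisfy
$$\theta(p,p')+\theta(p',p'')+\theta(p'',p)=\pm1.\tag{5}$$
Indeed, turns away from the median of the three vertices cancel in pairs. If the median is one of the three, a single turn remains. Otherwise, what remains is $\operatorname{sgn}(j'-j)+\operatorname{sgn}(j''-j')+\operatorname{sgn}(j-j'')$ for three distinct colors, and this is $\pm1$.

For distinct $p,p'$ of the same length parity, $\theta(p,p')$ has an odd number of terms, so it is nonzero. Put $p\prec p'$ when it is positive. By (5), this relation has no directed triangle. It therefore linearly orders each parity class, and every map $p\mapsto i\cdot p$ preserves it.

Let $<_b$ list first the words of length congruent to $b$ modulo $2$ and then the others, each class in the order $\prec$. These orders have the required property. ∎

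*Proof of Theorem 3(i).* Suppose $M$ signals at time $N$. Then $N\ge1$. Let $X_b$ list the records
$$(p,c_{N-|p|}),\qquad p\in W,\ |p|\le N,\tag{6}$$
in the order $<_b$. Conditions (C1) and (C2) hold, and the address $1212\cdots$ of length $N$ gives (C3).

By (3), under either label, the addresses that agent $i$ does not erase form the set
$$W_i=\{p:|p|\le N\text{ and }|i\cdot p|\le N\}.$$
The configuration displayed for $p\in W_i$ is $c_{N-\min(|p|,|i\cdot p|)}$. Both $W_i$ and this configuration are invariant under $p\mapsto i\cdot p$.

The view $V_i(0,X_0)$ lists these records in the order $<_0$. The view $V_i(1,X_1)$ lists them in the order $<_1$ and replaces each $p$ by $i\cdot p$. By Lemma 1,
$$V_i(0,X_0)=V_i(1,X_1)\qquad\text{for every }i.\tag{7}$$
This is a collision. ∎

### B. Halting Without a Signal Produces Solutions

The next proof uses the familiar propagation of arc-consistent values along a tree [14].

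**Lemma 2.** *For every non-priority rule there are local maps that recover $b$ on all labeled charts containing an unreachable record. If $M$ halts, these maps are finite-state.*

*Proof.* Let $B$ be a flexible box. For each $i$, $a\in B_i$ and $b$, choose $g(i,a,b)\in B$ with $i$-th coordinate $a$ and $F$-value $b$. Choose $x^b(\varepsilon)\in B$ with $F$-value $b$, and define recursively
$$x^b(ip)=g\big(i,\,x^{1-b}(p)_i,\,b\big)\qquad(ip\in W).$$
Of the two words $p$ and $i\cdot p$, one is the other with $i$ prefixed. Hence, for all $p$, $i$ and $b$,
$$F(x^b(p))=b,\qquad x^0(i\cdot p)_i=x^1(p)_i.\tag{8}$$

Agent $i$ finds the first unreachable record in its view, reads its displayed address $\bar p$, and sends $x^0(\bar p)_i$.

By (2) and (3), for every agent this record comes from the first unreachable record $(p,c)$ of the chart. If $b=0$, the messages form the tuple $x^0(p)$. If $b=1$, they form $x^1(p)$ by (8). In both cases the output is $b$.

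The pair $(x^0(p),x^1(p))$ is computed by a finite automaton that reads $p$ from right to left. Regular languages are closed under reversal, so it can also be computed from left to right. If $M$ halts, there are finitely many reachable configurations, so a finite automaton can select the required record. ∎

**Lemma 3.** *Suppose $M$ halts at time $T$. There are finite-state functions $\kappa_1,\kappa_2$ of the views of agents 1 and 2, with values in $[2T+1]$, such that $\mathbf 1[\kappa_1>\kappa_2]=b$ on every labeled chart whose root is unreachable.*

*Proof.* Call a record *timed* if it is reachable and its address is in $\{1,2\}^*$. For $i\in\{1,2\}$, a displayed record is timed exactly when its original is.

Let $t_i$ be the largest time of a timed record in $V_i$, or $0$ if there is none. Put $e_i=-1$ if the first timed record with time $t_i$ has a displayed address beginning with $i$. Put $e_i=1$ in all other cases.

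Let $t$ be the largest time of a timed record of the chart, which exists by (C3). The root is not timed, so a record attaining $t$ has an address beginning with 1 or 2. By (3), $\max(t_1,t_2)=t+1$.

Suppose $t_i=t+1$. Every timed record of $V_i$ with this time has been advanced by $\nu$, so its original address begins with $i$. Its displayed address therefore begins with $i$ exactly when $b=0$. Thus $e_i=2b-1$.

It follows that $e_1t_1+e_2t_2$ is positive for $b=1$ and negative for $b=0$. Take $\kappa_1=T+1+e_1t_1$ and $\kappa_2=T+1-e_2t_2$. ∎

*Proof of Theorem 3(ii).* Since $M$ never signals, every root is unreachable. For a non-priority rule, apply Lemma 2. For a rule with an $m$-comparator, where $m\ge2T+2$, apply Lemma 3 and send $a_{\kappa_1},a'_{\kappa_2},d_3,\dots,d_n$. ∎

### C. Unbounded Families

An *$m$-equality test with value $\gamma$* in $F$ consists of $a_1,\dots,a_m\in\Delta_1$ and $z_1,\dots,z_m\in\Delta_2\times\dots\times\Delta_n$ such that $F(a_k,z_l)=\gamma$ exactly when $k\ne l$. If $m\ge2$, then $a_1,a_2,z_1,z_2$ span a flexible box. So a priority rule contains no such test.

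For two agents, the next lemma is a known Ramsey property of matrices [15].

**Lemma 4.** *If $\mathcal A$ is unbounded, then, after renumbering the agents, at least one of the following holds.*

*(i) For every $m$, some member has an $m$-comparator.*

*(ii) For some $\gamma$ and every $m$, some member has an $m$-equality test with value $\gamma$.*

*Proof.* Fix $m$ and let $r$ be large. Some $F\in\mathcal A$ has a set $A_1$ of $2^r$ pairwise non-twin symbols for one agent, say agent 1.

For $k=1,\dots,r$, choose $z_k$ such that $F(\cdot,z_k)$ is nonconstant on $A_k$. Let $A_{k+1}$ be a larger one of its two level sets in $A_k$, and choose $a_k$ in the other. Then
$$F(a_k,z_k)\ne F(a_l,z_k)\qquad(k<l).\tag{9}$$
Put $y^k=(a_k,z_k)$ and $\Phi(k_1,\dots,k_n)=F(y^{k_1}_1,\dots,y^{k_n}_n)$.

Color each subset $\{u_1<\dots<u_n\}$ of $[r]$ by the table of values $\Phi(u_{\sigma(1)},\dots,u_{\sigma(n)})$ over all maps $\sigma:[n]\to[n]$. For large $r$, Ramsey's theorem gives a homogeneous set of size $2m+2n$. Discard its $n$ largest elements. On the remaining elements, $\Phi$ depends only on the order type of its arguments, including ties, since any set of arguments can be completed to an $n$-set with discarded elements.

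We may therefore regard $\Phi$ as an order-invariant function on $\mathbb Q^n$. Any pattern that uses at most $2m+n$ rationals is realized by symbols of $F$. By (9), $\Phi$ is nonconstant.

*Case 1: $\Phi$ is nonconstant on tuples without ties.* Then exchanging two arguments that are adjacent in the order changes its value somewhere. So there are agents $i,j$, an open interval $I$, and fixed values outside $I$ for the other agents, such that $\Phi=\mathbf 1[k_i>k_j]$ for distinct $k_i,k_j\in I$. Choose $u_1<v_1<\dots<u_m<v_m$ in $I$. Giving $u_k$ to agent $i$ and $v_l$ to agent $j$ yields an $m$-comparator for this pair.

*Case 2: $\Phi=\gamma$ on all tuples without ties.* Among the tuples with value $1-\gamma$, choose one with the most distinct entries. Some entry $u$ is shared by a set $J$ of at least two agents. Choose $i\in J$, and choose $u_1<\dots<u_m$ in an interval around $u$ that contains no other entry. Give $u_k$ to agent $i$ and $u_l$ to the rest of $J$, leaving the other entries fixed. If $k=l$, the order type is unchanged and the value is $1-\gamma$. If $k\ne l$, the value is $\gamma$ by maximality. This is an $m$-equality test with agent $i$ in the first position.

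There are finitely many choices of case, agents and $\gamma$. One of them occurs for infinitely many $m$, and hence for all $m$. ∎

*Proof of Theorem 1(b).* Either $\mathcal A$ contains a non-priority rule, or it is an unbounded family of priority rules. In the latter case, Lemma 4 gives arbitrarily large comparators after renumbering the agents.

In both cases, Theorem 3 shows that $\mathcal P(M)\in\mathrm{Sol}_{\rm fs}(\mathcal A)$ if $M$ halts without signaling, and that $\mathcal P(M)\notin\mathrm{JO}$ if $M$ signals. A decidable $\mathcal D$ would contradict (F1). The instances $\mathcal P(M)$ have the stated event set. ∎

### D. The Decidable Case

The following elimination procedure is in the spirit of the inference recursion of [5].

**Lemma 5.** *Solvability by a finite priority rule $F$ is decidable uniformly in $F$, and in polynomial time for fixed $F$. Every solvable instance has a finite-state solution.*

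*Proof.* Let $B^1$ be the whole domain of $F$. A nonempty box $B^k$ is not flexible, so $F$ has a constant value $b_k$ on some nonempty slice $\{x\in B^k:x_{i_k}=a_k\}$. Remove this slice to obtain $B^{k+1}$. The process ends with $B^r\ne\emptyset=B^{r+1}$, and the pairs $(i_k,a_k)$ are distinct. The triples $(i_k,a_k,b_k)$ form a decision list for $F$.

Put $L_1=\mathcal L(G)$ and
$$O_k=P_{i_k}\big(\{s\in L_k:\chi(s)\ne b_k\}\big),\qquad L_{k+1}=L_k\cap P_{i_k}^{-1}(O_k).$$
We claim that $F$ solves the instance if and only if $L_{r+1}=\emptyset$.

($\Rightarrow$) Let $x(s)$ be the message tuple of $s$ in a solution. We show by induction that $s\in L_k$ implies $x(s)\in B^k$. If $s\in L_{k+1}$, some $s'\in L_k$ has $\chi(s')\ne b_k$ and $P_{i_k}(s')=P_{i_k}(s)$. Since $x(s')\in B^k$, we get $x(s)_{i_k}=x(s')_{i_k}\ne a_k$. So $x(s)\in B^{k+1}$. As $B^{r+1}$ is empty, so is $L_{r+1}$.

($\Leftarrow$) Fix $d\in B^r$. On observation $o$, let agent $i$ send $a_k$ for the least $k$ with $i_k=i$ and $o\notin O_k$. If there is no such $k$, it sends $d_i$.

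Each $s\in\mathcal L(G)$ lies in some $L_k\setminus L_{k+1}$. For $j<k$ we have $P_{i_j}(s)\in O_j$ and $d_{i_j}\ne a_j$, so agent $i_j$ does not send $a_j$. The message tuple therefore lies in $B^k$. Moreover, $P_{i_k}(s)\notin O_k$. This implies both that agent $i_k$ sends $a_k$ and that $\chi(s)=b_k$. Hence (1) holds.

The sets $O_k$ are regular, so these maps are finite-state. From a nondeterministic automaton for $L_k$ with $N$ states, projection and products give one for $L_{k+1}$ with at most $N^2|Q|$ states. For fixed $r$, emptiness of $L_{r+1}$ is thus decidable in polynomial time. ∎

*Proof of Theorem 1(a).* Restrict each rule to one symbol from each twin class. This preserves the priority property and both kinds of solvability. Up to renaming symbols, a bounded family becomes a finite set of finite rules. Apply Lemma 5 to each of them. ∎

## VI. Exact Degrees of Undecidability

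We modify the construction so that a signal at time $N$ forces a large alphabet, of size growing with $N$, in place of a collision.

### A. Tagged Charts

In a *tagged* labeled chart, each record also carries two positive multiples of three, $k$ and $l$, which may vary between records. We require that:

- if $b=0$, then $k=l$ in every record;
- if $b=1$, then $k>l$ in every record;
- in the root, $k$ is smaller than the length of the history.

Views are given by (3), except that agent 1 also sees $k$ in each displayed record and agent 2 also sees $l$. The other agents see no tags.

Write the history and the two unary tags on parallel left-aligned tracks, padded with blanks. The new conditions are then regular. A transducer can append an instruction name to the history track, remove tag tracks, and suppress columns that become entirely blank. Section IV-B therefore produces an instance $\mathcal P^+(M)$. Lemmas 2 and 3 remain valid, since the agents can ignore the tags.

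An *$m$-staircase* is defined like an $m$-comparator, except that (4) is required only for $k\ge l$.

**Lemma 6.**

*(i) If $M$ signals infinitely often, no finite rule solves $\mathcal P^+(M)$.*

*(ii) If $M$ never signals, every non-priority rule solves it.*

*(iii) If $M$ signals finitely often, every non-priority rule with a sufficiently large staircase solves it.*

*(iv) If $M$ halts, every rule with a sufficiently large comparator solves it.*

*Proof.* (i) Suppose a finite rule gives a solution. Choose a signal time $N$ such that more than $|\Delta_1|$ positive multiples of three lie below $N$. For such multiples $k\ge l$, put $b=\mathbf 1[k>l]$ and tag every record of the chart $X_b$ in (6) with $(k,l)$.

By (7), the view of agent 1 depends only on $k$, that of agent 2 only on $l$, and the other views on neither. Agent 1 sends the same message for two values $k>l$. The charts tagged $(k,l)$ and $(l,l)$ then produce identical messages but have different labels, a contradiction.

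(ii) This follows from Lemma 2.

For (iii) and (iv), let $T$ bound all signal times. In (iv), take $T$ to be the halting time. Give each reachable record $(p,c_t,k,l)$ the *horizon* $h=t+|p|$. For $i\in\{1,2\}$, define its *weight* $w_i$ as agent $i$'s tag plus the length of agent $i$'s address $\bar p$. If $b=0$, then $w_1=w_2$. If $b=1$, then
$$w_1=k+|1\cdot p|\ge l+|p|+2>l+|2\cdot p|=w_2.\tag{10}$$

Call a reachable record *eligible for $i$* if $w_i\le\min(h,T)$. Let $\phi_i$ be the least weight $w_i$ of a record eligible for $i$, or $\infty$ if there is none.

The value $\phi_i$ is determined by agent $i$'s view. First, an eligible record satisfies $t+|p|\ge w_i\ge|p|+2$, so $t\ge2$ and the record is displayed. Second, if a reachable record is displayed with time $\bar t$, then (3) gives
$$h=\bar t+\min(|\bar p|,|i\cdot\bar p|).$$
So the agent can test eligibility.

The comparison of weights yields
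$$b=0\ \Rightarrow\ \phi_1=\phi_2,\qquad b=1\ \Rightarrow\ \big(\phi_1>\phi_2\ \text{ or }\ \phi_1=\phi_2=\infty\big).\tag{11}$$
If the root is reachable, with time $t$, then its weights satisfy $w_i\le k+1\le t=h\le T$. Therefore
$$\text{the root is reachable}\ \Rightarrow\ \phi_1,\phi_2\in[T].\tag{12}$$

(iii) By (2) and (3), every agent can tell whether the chart contains an unreachable record. If it does, they use Lemma 2. Otherwise (12) applies, and they send the staircase symbols $a_{\phi_1},a'_{\phi_2},d_3,\dots,d_n$. By (11), the output is $b$.

(iv) Put $\psi_i=\phi_i$ if $\phi_i$ is finite, and $\psi_i=T+\kappa_i$ otherwise, with $\kappa_i$ from Lemma 3. If some $\phi_i$ is finite, (11) gives $\mathbf 1[\psi_1>\psi_2]=b$. If both are infinite, the root is unreachable by (12), and Lemma 3 gives the same conclusion. Since $\psi_i\in[3T+1]$, any sufficiently large comparator solves the instance. ∎

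### B. Proof of Theorem 2

The first row is Theorem 1(a).

*Upper bounds.* By compactness, a finite rule solves an instance exactly when every finite subset of the constraints (1) is satisfiable. This condition is $\Pi^0_1$, uniformly in the rule. Hence $\mathrm{Sol}(\mathcal A)$ is always $\Sigma^0_2$.

A bounded family is equivalent to finitely many finite rules, so it gives a $\Pi^0_1$ set. The priority members of $\mathcal A$ can be enumerated, so by Lemma 5 they give a $\Sigma^0_1$ set. These facts give the upper bounds in rows two to four.

*Lower bounds in rows two to four.* Let $Y\in\Sigma^0_1$ and $Z\in\Pi^0_1$, with $Z=\emptyset$ in row two and $Y=\emptyset$ in row three. In rows two and four, Lemma 4 lets us assume that the priority members have arbitrarily large comparators. Map $x$ to $\mathcal P^+(M)$, where $M$ is the machine from (F3).

If $x\in Y$, the instance lies in $\mathrm{Sol}(\mathcal A)$ by Lemma 6(iv). If $x\in Z$, it does so by Lemma 6(ii). Otherwise it does not, by Lemma 6(i). Thus $Y\cup Z$ reduces to $\mathrm{Sol}(\mathcal A)$.

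*Lower bound in row five.* Apply Lemma 4 to the non-priority members. If they have arbitrarily large comparators, then Lemma 6(i) and (iii) show that $\mathcal P^+(M)\in\mathrm{Sol}(\mathcal A)$ exactly when $M$ signals finitely often. Now use (F2).

Otherwise they have arbitrarily large equality tests with a common value $\gamma$. Complementing every rule and the set of marked states preserves solvability, so we may assume $\gamma=1$. Regard each rule as a two-agent rule on $\Delta_1\times(\Delta_2\times\dots\times\Delta_n)$. An $m$-equality test with $m\ge2$ makes this a non-priority rule with an $m$-staircase.

Construct $\mathcal P^+(M)$ for two agents, and give agents $3,\dots,n$ the same observable events as agent 2. A rule solves this instance exactly when its two-agent version solves the original. Lemma 6(i), Lemma 6(iii) and (F2) finish the proof. ∎

## VII. Consequences for Decentralized Control, Diagnosis, and Prognosis

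### A. Inseparability in the Three Settings

We use the formulations of [1] with $n$ agents.

- In *control*, an event controlled by all agents is enabled exactly when the fused decision is 1. The closed-loop language must equal a given specification.
- In *diagnosis*, the decision must be 0 on fault-free strings. For some delay $d$, it must be 1 whenever at least $d$ events have followed the fault.
- In *prognosis*, every string ending in the fault must have a fault-free prefix with decision 1. The decision may be 1 at $s$ only if all sufficiently long plant strings extending $s$ contain the fault.

**Theorem 4.** *Let $\mathcal A$ be as in Theorem 1(b). In each of the three settings, no algorithm separates the instances solved by finite-state agents under a member of $\mathcal A$ from the instances solved under no rule at all.*

*Proof.* We apply the plant transformations of [1] to $\mathcal P(M)$. By Theorem 3 and the proof of Theorem 1(b), it suffices to translate solutions in both directions, keeping the rule and preserving finite-state maps. Note that $\varepsilon\notin K$, and that no string of $K$ has a proper extension in $\mathcal L(G)$.

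*Control.* Add an event $\sigma_c$ from every state to a new terminal state. Let all agents control $\sigma_c$, and make the other events uncontrollable. Supervisors achieve the specification $\mathcal L(G)\cup K\sigma_c$ exactly when their decisions on $\sigma_c$ satisfy (1).

For the other two settings, add a new state with a self-loop $\tau$ observed by all agents. Enter it from marked states by an unobservable fault $\sigma_F$, and from the unmarked states of $G$ by an unobservable event $\sigma_N$.

*Diagnosis.* Given a solution $S_i$ of (1), send $S_i(\varepsilon)$ until $\tau$ is seen, and send $S_i(o)$ on $o\tau^j$ for $j\ge1$. This diagnoses the fault with delay one. Conversely, diagnosers $\tilde S_i$ with delay $d$ give the solution $S_i(o)=\tilde S_i(o\tau^d)$.

*Prognosis.* A solution of (1), extended by ignoring $\tau$, raises the alarm exactly on $K\cup K\sigma_F\tau^*$. It is therefore a prognoser. Conversely, a prognoser must output 0 on each $s\in\mathcal L(G)\setminus K$, because of the continuations $s\sigma_N\tau^j$. For $s\in K$, the only fault-free prefix of $s\sigma_F$ at which it may output 1 is then $s$ itself. Hence it satisfies (1). ∎

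### B. Inference of Unspecified Depth

For one event controlled by all agents, the recursion of Kumar and Takai [5] starts from the strings requiring enablement and disablement. In our notation, $E_0=K$, $D_0=\mathcal L(G)\setminus K$, and
$$E_{j+1}=E_j\cap\bigcap_iP_i^{-1}P_i(D_j),\qquad D_{j+1}=D_j\cap\bigcap_iP_i^{-1}P_i(E_j).$$
The instance is *$N$-inference-observable* if $E_{N+1}$ or $D_{N+1}$ is empty.

**Corollary 1.** *For each fixed $n\ge2$, it is undecidable whether an instance is $N$-inference-observable for some $N$.*

*Proof.* The two strings of a collision survive every step of the recursion. So the property implies joint observability.

Now suppose the rule $\mathbf 1[x_1>x_2]$ on $[m]^n$ solves the instance. Let $\mu(s)$ be the larger of the first two messages at $s$. If $s\in D_{j+1}$, some $s'\in E_j$ has the same message from agent 2, so $\mu(s')>\mu(s)$. If $s\in E_{j+1}$, some $s'\in D_j$ has the same message from agent 1, so $\mu(s')\ge\mu(s)$. An element of $D_{2m}$ would thus give $m$ strict increases within $[m]$. Hence $D_{2m}=\emptyset$.

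The property therefore lies between $\mathrm{Sol}(\mathcal A)$ and $\mathrm{JO}$, where $\mathcal A$ is the unbounded family of these rules. Apply Theorem 1(b). ∎

## VIII. Conclusion

For each fixed number $n\ge2$ of agents, decentralized observation is decidable exactly for bounded families of priority rules. For any other family, every terminating test either rejects an instance that finite-state agents can solve under that family, or accepts an instance that no architecture can solve. For computably enumerable families of finite rules, the undecidable cases occupy exactly four many-one degrees.

Our reductions use one event observed by all agents, so they do not classify plants whose observable event sets are pairwise disjoint. For control, diagnosis and prognosis, we have transferred only the inseparability result. Full classifications in these settings are natural next questions.
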